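# SKIPPING AVERAGES GIVES THE OPTIMAL RESIDUAL ORDER FOR NONEXPANSIVE MAPS IN EVERY NORMED SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenoir and Mahey proposed to accelerate splitting methods by applying a nonexpansive operator several times before each averaging step, and left open how the numbers of applications should be chosen. We determine, up to an absolute constant, the best worst-case residual of this method. For all integers $1\leqslant L\leqslant N$, we construct a deterministic averaging sequence, with at most $N$ applications in all and at most $L$ between two averages, whose final residual is $O(1/\sqrt{NL})$ times the initial distance to the fixed point set. The same sequence works for every nonexpansive self-map with a fixed point, on every convex subset of every normed space. No sequence has a better worst-case order, even over pairs of lines in the Euclidean plane. The case $L=1$ is the Baillon–Bruck rate, and the case $L=N$ gives the order $1/N$ of Halpern's method without anchor or momentum. Our absolute constant is huge, so we also give a simple explicit sequence with residual $O(\log^2N/N)$.

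*2020 Mathematics Subject Classification.* 47H09, 47J26, 65K05, 60G50.

*Key words and phrases.* Operator splitting, averaging sequences, asymptotic regularity, random walks.

## 1. Introduction

Many large decision problems take the form

$$\text{Minimize}\quad F(y)+C(y), \tag{1}$$

where $F$ and $C$ are closed proper convex functions, the first collecting the costs of independent subsystems and the second coupling them. The Douglas–Rachford method [14] solves (1) by averaged iterations $s\mapsto\frac12(s+Ts)$ of a nonexpansive operator $T$. For polyhedral data, $T$ is a folding in the sense of Lawrence and Spingarn [11], and the iterates may spiral slowly around their limit. Lenoir and Mahey [12] suggested cutting across the spiral by using the operator

$$\tfrac12\left(I+T^{L_0}\right)\circ\tfrac12\left(I+T^{L_1}\right)\circ\dots\circ\tfrac12\left(I+T^{L_a}\right). \tag{2}$$

They expressed its local rate through the angles of the spiral and observed substantial savings. They also pointed out that neither these angles nor a good *averaging sequence* $(L_0,\dots,L_a)$ seem to be available in advance. The same step later appeared in machine learning under the name Lookahead [21]. Its local acceleration for games is studied in [9] and its global convergence in [16]. We know of no published bound for (2) that is valid for all nonexpansive maps and improves on the order of the classical method.

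That order is well understood. Baillon and Bruck [2] proved that the residual $\|s-Ts\|$ after $N$ averaged iterations is $O(1/\sqrt N)$ on bounded convex subsets of any normed space. Cominetti, Soto and Vaisman [7] extended this to variable relaxation parameters, with a constant that is sharp [5]. No choice of these parameters improves the order [8].

The order $1/N$ has been reached by other mechanisms. Halpern's method [10], which pulls every iterate toward the starting point, attains it in normed spaces [18, 8, 6] and is exactly optimal in Hilbert spaces [13, 15]. In Hilbert spaces there are also momentum schemes [3] and further families of optimal methods [20].

We show that skipping averages is enough, in any norm. Let $1\leqslant L\leqslant N$. We construct a sequence with $\sum_iL_i\leqslant N$ and $\max_iL_i\leqslant L$ such that, for every nonexpansive self-map $T$ of a convex set with a fixed point, the image $s$ of $s^0$ under (2) satisfies

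$$\|s-Ts\|\leqslant\frac{2K\operatorname{dist}(s^0,\operatorname{fix}T)}{\sqrt{NL}}, \tag{3}$$

where $K$ is an absolute constant (Theorem 5.1). This order is optimal for every $N$ and $L$ (Proposition 2.1). The constant $K$ given by the proof is astronomically large, so the result settles the order only and does not compete with the constants known for Halpern's method.

For affine $T$, the sequence $(1,2,4,\dots)$ turns (2) into a Cesàro mean, and the order $1/N$ is immediate. For nonlinear $T$ this polynomial calculus is lost, and a general norm offers no substitute for the Hilbert space identities. We use instead the probabilistic point of view of [7, 4, 8].

After some background, we reduce the problem in Section 3 to a coin-tossing game that depends only on the averaging sequence. In Section 4, the simplest way of playing gives the rate $\log^2N/N$ for an explicit sequence. In Section 5, a recursive construction removes the logarithms, and we deduce accelerated linear convergence under an error bound.

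## 2. Technical background

Hereafter, $\Omega$ is a convex subset of a normed space, $T:\Omega\to\Omega$ is nonexpansive and $s^0\in\Omega$. We suppose that

$$\Delta=\min\left\{\operatorname{diam}\Omega,\ 2\operatorname{dist}(s^0,\operatorname{fix}T)\right\}$$

is finite. For problem (1), one takes $T=N_C\circ N_F$, where $N_F=2P_F-I$ and $P_F=(I+\partial F)^{-1}$. Then $s-Ts=2\left(P_F(s)-P_C(N_F(s))\right)$, so the residual measures the disagreement between the two subproblems.

A finite sequence $w=(L_0,\dots,L_a)$ of positive integers is called a *word*, and its terms are its *letters*. We write $uv$ for concatenation, $w^n$ for $n$ consecutive copies of $w$, and $\emptyset$ for the empty word. We set

$$|w|_1=\sum_iL_i,\qquad |w|_2=\Big(\sum_iL_i^2\Big)^{1/2}.$$

The operator (2) is denoted by $\mathcal R_w$, with $\mathcal R_\emptyset=I$. Algorithm 1 computes it with $|w|_1$ evaluations of $T$. Note that the first letter is executed last.

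**Algorithm 1**

> **Require:** $s\in\Omega$, $w=(L_0,\dots,L_a)$
> **for** $i=a,a-1,\dots,0$ **do**
> &emsp; $s\leftarrow\frac12\left(s+T^{L_i}s\right)$
> **end for**

Each $\mathcal R_w$ is nonexpansive and fixes every point of $\operatorname{fix}T$. Therefore any two points of the form $T^a\mathcal R_ws^0$ are at distance at most $\Delta$.

The spiral examined in [12] gives a lower bound for every sequence.

**Proposition 2.1.** *Let $w$ be a nonempty word with $|w|_1\leqslant N$ and letters at most $L$. There are two lines in the Euclidean plane such that, if $F$ and $C$ are their indicator functions, then $s=\mathcal R_ws^0$ satisfies*

$$\|s-Ts\|\geqslant\frac{2\Delta}{5\sqrt{NL}}.$$

*Proof.* Take two lines through the origin at angle $\theta/2$, where $\theta=1/|w|_2\leqslant1$. Then $T$ is a rotation of angle $\theta$ and $\Delta=2\|s^0\|$. We have

$$\|s\|=\|s^0\|\prod_i\left|\cos\frac{L_i\theta}2\right|\geqslant\left(1-\frac{\theta^2|w|_2^2}{8}\right)\|s^0\|. \tag{4}$$

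Hence $\|s-Ts\|=2\sin(\theta/2)\|s\|\geqslant\frac{23}{24}\cdot\frac78\,\theta\|s^0\|$. It remains to use $|w|_2^2\leqslant NL$. □

Other relaxation parameters would not help, since $|1-\alpha+\alpha e^{i\varphi}|\geqslant|\cos(\varphi/2)|$ for every real $\alpha$ (see [12, Lemma 4.1]).

## 3. A combinatorial bound on the residual

The following recursion is a restricted form of the transport bounds of [4, 8], adapted to (2).

**Definition 3.1.** For words $u,v$ and $x\in\mathbb Z$, define $\rho(u,v;x)\in[0,1]$ by induction on the total number of letters. Set $\rho(\emptyset,\emptyset;0)=0$. In every other case, $\rho(u,v;x)$ is the minimum of $1$ and of those among the following quantities whose conditions hold:

$$\tfrac12\rho(u',v;x)+\tfrac12\rho(u',v;x+\ell)\qquad\text{if }u=(\ell)u'\text{ and }x\leqslant0, \tag{5a}$$

$$\tfrac12\rho(u,v';x)+\tfrac12\rho(u,v';x-\ell)\qquad\text{if }v=(\ell)v'\text{ and }x\geqslant0, \tag{5b}$$

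$$\rho(u',v';0)\qquad\text{if }u=(\ell)u',\ v=(\ell)v'\text{ and }x=0. \tag{5c}$$

**Proposition 3.1.** *For all words $u,v$ and integers $a,b\geqslant0$,*

$$\left\|T^a\mathcal R_us^0-T^b\mathcal R_vs^0\right\|\leqslant\Delta\,\rho(u,v;a-b).$$

*Proof.* We argue by induction on the number of letters. The left side is at most $\Delta$, and it vanishes when $u=v=\emptyset$ and $a=b$. If $a\leqslant b$ and $u=(\ell)u'$, it is at most

$$\left\|\mathcal R_us^0-T^{b-a}\mathcal R_vs^0\right\|\leqslant\tfrac12\left\|\mathcal R_{u'}s^0-T^{b-a}\mathcal R_vs^0\right\|+\tfrac12\left\|T^\ell\mathcal R_{u'}s^0-T^{b-a}\mathcal R_vs^0\right\|,$$

which is at most $\Delta$ times (5a). Case (5b) is symmetric. Case (5c) follows from the nonexpansiveness of $T^a\circ\frac12(I+T^\ell)$. □

The sign conditions in (5) are needed in this proof, because an average cannot be expanded under a power of a nonlinear map. The majorant $\rho$, however, satisfies the same inequalities without them.

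**Lemma 3.1.** *Whatever the sign of $x$, $\rho(u,v;x)$ is at most the expression in (5a) when $u=(\ell)u'$, and at most the expression in (5b) when $v=(\ell)v'$.*

*Proof.* Since $\rho(u,v;x)=\rho(v,u;-x)$, it suffices to treat (5a). We use induction on the number of letters of $v$. For $x\leqslant0$ there is nothing to prove, so let $x>0$. If $v=\emptyset$, the three values of $\rho$ involved all equal $1$. If $v=(m)v'$, then (5b) is an equality for every positive value of the last argument, in particular for $x$ and $x+\ell$. Therefore

$$\begin{aligned}\rho(u,v;x)&=\tfrac12\rho(u,v';x)+\tfrac12\rho(u,v';x-m)\\&\leqslant\tfrac14\big[\rho(u',v';x)+\rho(u',v';x-m)\big]+\tfrac14\big[\rho(u',v';x+\ell)+\rho(u',v';x+\ell-m)\big]\\&=\tfrac12\rho(u',v;x)+\tfrac12\rho(u',v;x+\ell).\qquad\square\end{aligned}$$

We may thus expand the two words in any order, which leads to the following game. A left row and a right row each hold a copy of $w$, and an integer *counter* starts at $x$. Three moves are allowed:

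- a *left toss* deletes the first letter $\ell$ of the left row and adds $\ell\xi$ to the counter, where $\xi\in\{0,1\}$ is a new fair coin;
- a *right toss* deletes the first letter $\ell$ of the right row and subtracts $\ell\xi$, again with a new coin;
- a *cancellation* deletes the first letters of both rows, provided that they are equal and the counter is $0$.

A *play on $w$ from $x$* is a rule which selects each move from the previous coins, until both rows are empty. Its *outcome* $D$ is the final value of the counter. A play on $w$ can be run whenever both rows begin with $w$, even if they continue differently, so plays can be composed.

**Proposition 3.2.** *Let $D$ be the outcome of a play on $w$ from $x$. Then*

i) *$\mathbb ED=x$, $\operatorname{Var}D\leqslant\frac12|w|_2^2$ and $|D-x|\leqslant|w|_1$;*

ii) *if $x=1$, the point $s=\mathcal R_ws^0$ satisfies $\|s-Ts\|\leqslant\Delta\,\mathbb P(D\neq0)$.*

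*Proof.* Let $(u,v;y)$ be the current rows and counter. The quantity $y+\frac12|u|_1-\frac12|v|_1$ starts at $x$ and ends at $D$. A cancellation does not change it, and a toss of $\ell$ changes it by $\pm\ell/2$ with equal probabilities. This gives i).

By Lemma 3.1 and (5c), $\rho(u,v;y)$ is a submartingale along the play. Its final value is the indicator of $\{D\ne0\}$. Thus $\rho(w,w;1)\leqslant\mathbb P(D\neq0)$, and Proposition 3.1 gives ii). □

To toss a letter $\ell$ *freely* is to toss it in both rows. This adds $\ell\eta$ to the counter, where $\eta$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. When all letters equal $1$, tossing freely until the counter vanishes gives the random walk estimate of [7]. Longer letters make the walk faster, but they also let it jump over $0$. The next definition measures both effects.

**Definition 3.2.** A word is a *$(b,h)$-sieve* if, from every $x\in\mathbb Z$, it admits a play whose outcome satisfies

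$$\mathbb E|D|\leqslant|x|+b,\qquad\mathbb P(D\neq0)\leqslant\frac{|x|+b}{h}.$$

**Proposition 3.3.** *Let $w=w_0w_1\cdots w_J$, where $w_j$ is a $(b_j,h_j)$-sieve. Then $s=\mathcal R_ws^0$ satisfies*

$$\|s-Ts\|\leqslant\Delta\,\frac{1+b_0}{h_J}\prod_{j=0}^{J-1}\left(1+\frac{b_{j+1}}{h_j}\right).$$

*Proof.* Start from $D_0=1$, and let $D_j$ be the counter on reaching $w_j$. If $D_j=0$, cancel $w_j$. Otherwise use the play of Definition 3.2. Put $\mu_j=\mathbb E|D_j|+b_j\mathbb P(D_j\neq0)$. Then $\mathbb E|D_{j+1}|\leqslant\mu_j$ and $\mathbb P(D_{j+1}\neq0)\leqslant\mu_j/h_j$. Hence $\mu_{j+1}\leqslant\mu_j(1+b_{j+1}/h_j)$ for $j<J$, with $\mu_0=1+b_0$. We conclude by Proposition 3.2 ii). □

## 4. Asymptotic behavior of ruler sequences

The *ruler word* $r_j$ has $2^j$ letters, the $i$-th being the largest power of two that divides $i$:

$$r_0=(1),\quad r_1=(1,2),\quad r_2=(1,2,1,4),\quad r_3=(1,2,1,4,1,2,1,8).$$

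The same pattern governs the silver stepsizes for gradient descent [1]. Here its role is to produce a walk which moves quickly and still visits many of the integers on its way.

**Lemma 4.1.** *For $j\geqslant0$ and $k\geqslant1$, the word $r_j^k$ is a $\left(4(j+1)2^j,\ 2^j\sqrt k/3\right)$-sieve.*

*Proof.* Set $M=2^j$ and $n=kM$, and let $\ell_1,\dots,\ell_n$ be the letters. The mean of $\ell_i^2/2$ over a period is $\sigma^2=(3M-1)/4$, which lies in $[M/2,3M/4]$. For $0\leqslant i\leqslant m\leqslant n$, put

$$S_{i,m}=\sum_{l=i+1}^m\ell_l\eta_l,\qquad\Phi_{i,m}(\theta)=\prod_{l=i+1}^m\cos^2\frac{\ell_l\theta}2,\qquad \mathcal G_i(x)=\sum_{m=i}^{n-1}\mathbb P(x+S_{i,m}=0).$$

Here the $\eta_l$ are independent, so $\Phi_{i,m}$ is the characteristic function of $S_{i,m}$. We first prove a periodic version of the classical estimates for the potential kernel of a random walk [19]:

$$\Big|\sigma^2\mathcal G_i(x)-\big(\mathbb E|x+S_{i,n}|-|x|\big)\Big|\leqslant2(j+1)M. \tag{6}$$

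Every integer $x$ satisfies $|x|=\frac1\pi\int_0^\pi\frac{1-\cos x\theta}{1-\cos\theta}\,d\theta$. Moreover, by telescoping,

$$\frac{1-\Phi_{i,n}}{1-\cos\theta}=\sum_{m=i}^{n-1}\Phi_{i,m}\,\omega_{m+1},\qquad\text{where }\omega_l=\frac{\sin^2(\ell_l\theta/2)}{2\sin^2(\theta/2)}.$$

By Fourier inversion, the left side of (6) is therefore at most

$$\frac1\pi\int_0^\pi\Big|\sum_{m=i}^{n-1}\Phi_{i,m}\,(\sigma^2-\omega_{m+1})\Big|\,d\theta. \tag{7}$$

*Case $\theta>\pi/M$.* Let $\pi2^{-e-1}<\theta\leqslant\pi2^{-e}$ with $0\leqslant e<j$. Any $2^{e+1}$ consecutive letters include the letter $2^e$, and $\cos^2(2^e\theta/2)\leqslant\frac12$. Hence $\sum_m\Phi_{i,m}\leqslant2^{e+2}$, and the terms in $\sigma^2$ contribute at most $2j\sigma^2$ to (7) over this range. The terms in $\omega$ contribute at most

$$\frac1\pi\int_{\pi/M}^\pi\frac{d\theta}{1-\cos\theta}\leqslant\frac{2M}{\pi^2}.$$

*Case $0<\theta\leqslant\pi/M$.* Write $\sigma^2-\omega_l=(\sigma^2-\ell_l^2/2)+(\ell_l^2/2-\omega_l)$. The first part sums to zero over a period, so its sums over consecutive indices are at most $M\sigma^2$ in absolute value. Since $\Phi_{i,m}\in[0,1]$ is nonincreasing in $m$, Abel summation bounds its contribution to the integrand by $M\sigma^2$.

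For the second part, the inequality $\sin^2t\geqslant t^2-t^4/3$ gives

$$0\leqslant\frac{\ell_l^2}2-\omega_l\leqslant\frac{\ell_l^2}{2}\cdot\frac{M^2\theta^2}{12}.$$

Each period multiplies $\Phi$ by at most $\cos^2(M\theta/2)$, so this part contributes at most

$$\frac{M\sigma^2\cdot M^2\theta^2}{12\sin^2(M\theta/2)}\leqslant\frac{\pi^2}{12}M\sigma^2$$

to the integrand. The range $\theta\leqslant\pi/M$ thus adds at most $2\sigma^2$ to (7).

Altogether, (7) is at most $2(j+1)\sigma^2+2M/\pi^2\leqslant2(j+1)M$, which proves (6).

Now toss freely until the first index $\tau\in\{0,\dots,n\}$ with $x+S_{0,\tau}=0$, and cancel what remains. Set $\tau=\infty$ if there is no such index. The Markov property gives $\mathcal G_0(x)=\sum_i\mathbb P(\tau=i)\mathcal G_i(0)$. Applying (6) on both sides, we obtain

$$\mathbb E|x+S_{0,n}|-\sum_{i=0}^n\mathbb P(\tau=i)\,\mathbb E|S_{i,n}|\leqslant|x|+4(j+1)M.$$

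The left side equals $\mathbb E|D|$. It is also at least $\mathbb P(\tau=\infty)\,\mathbb E|S_{0,n}|$. Indeed, $\mathbb E|x+S_{0,n}|\geqslant\mathbb E|S_{0,n}|$ by symmetry, and $\mathbb E|S_{i,n}|\leqslant\mathbb E|S_{0,n}|$ by Jensen's inequality.

Finally, $S=S_{0,n}$ is a weighted sum of independent signs, so $\mathbb ES^4\leqslant3(\mathbb ES^2)^2$. Hölder's inequality yields $\mathbb E|S|\geqslant(n\sigma^2/3)^{1/2}\geqslant M\sqrt k/3$. □

**Theorem 4.1.** *For $J\geqslant0$, let*

$$w=r_0^{k_0}r_1^{k_1}\cdots r_J^{k_J},\qquad k_j=256\,(J+1)^2(J-j+1)^4,$$

*and let $N=|w|_1$. For every $\Omega$, $T$ and $s^0$ as in Section 2, the point $s=\mathcal R_ws^0$ satisfies*

$$\|s-Ts\|\leqslant\frac{3\Delta}{(J+1)2^J}\leqslant2^{18}\,\Delta\,\frac{(\log_2N)^2}{N}.$$

*Proof.* Lemma 4.1 gives $b_j=4(j+1)2^j$ and $h_j=\frac{16}3(J+1)(J-j+1)^22^j$. For $j<J$ we have $b_{j+1}/h_j\leqslant\frac32(J-j+1)^{-2}$, and these numbers add up to less than $1$. Proposition 3.3 bounds the residual by $5e\Delta/h_J$, which gives the first inequality.

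Since $|r_j|_1=2^j(1+j/2)$ and $\sum_{i\geqslant0}(i+1)^42^{-i}=300$, we have $2^{J+1}\leqslant N\leqslant76800\,(J+1)^32^J$. The second inequality follows. □

## 5. Reaching the optimal order

So far, cancellations were used only when the two rows were identical. We now use them between different periods of a periodic word.

### 5.1. Catching an interval at linear cost

**Definition 5.1.** A word *catches $W$ with probability $c$* if, from every integer $x$ with $|x|<W$, it admits a play with $\mathbb P(D=0)\geqslant c$.

For instance, the empty word catches $1$ with probability $1$. In the plays below, it is understood that the rest of the word is cancelled after a success and tossed after a failure. We denote by $\beta_k=\eta_1+\dots+\eta_k$ the walk generated by independent free tosses of the letter $1$. Thus $\beta_k+k$ is binomial with parameters $2k$ and $\frac12$, and $\mathbb P(\beta_k=m)\leqslant1/\sqrt k$.

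**Lemma 5.1.** *There is an absolute constant $c_1>0$ with the following property. Let $d\geqslant1$ and $z\geqslant16$ be powers of two. Let $H$ catch $d$ with probability $\frac12$, let $V$ be any word, and suppose that*

$$Q=(d,2d,4d,\dots,zd)\,V\,H$$

*satisfies $|Q|_2^2\leqslant5z^2d^2$. Then $Q^{z^2}$ catches $2z^2d$ with probability $c_1$.*

*Proof.* Let $|x|<2z^2d$, and imagine first that all letters are tossed freely. For $1\leqslant k\leqslant z^2$, let $D_k$ be the counter on reaching the $k$-th copy of $H$. Let $Z$ be the number of indices $k$ with $D_k\in\mathcal I=\{0,\dots,d-1\}$. The actual play tosses freely up to the first such index, and then uses the catching play of $H$. It succeeds with probability at least $\frac12\mathbb P(Z>0)$.

The left tosses of $d,2d,\dots,zd/2$ in the $k$-th period add up to $dU$, where $U$ is uniform on $\{0,\dots,z-1\}$. Separating also the letters $zd$ of the dyadic runs, we can write

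$$D_k=d\,(U+z\beta_k)+Y_k$$

with $U$, $\beta_k$ and $Y_k$ independent. Given $Y_k$, exactly one value of $U+z\beta_k$ puts $D_k$ in $\mathcal I$. Hence

$$\mathbb P(D_k\in\mathcal I\mid Y_k)=\frac1z\,\mathbb P(\beta_k=m) \tag{8}$$

for an integer $m$ depending on $Y_k$, with $|m|\leqslant|Y_k|/(zd)+2$.

We have $|\mathbb EY_k|\leqslant2z^2d+zd/2$ and $\operatorname{Var}Y_k\leqslant\frac52z^4d^2$. By Chebyshev's inequality, $|Y_k-\mathbb EY_k|\leqslant3z^2d$ with probability at least $\frac12$, and then $|m|\leqslant6z$. Set

$$c=\inf\left\{z\,\mathbb P(\beta_k=m)\ :\ z\geqslant16,\ z^2/2\leqslant k\leqslant z^2,\ |m|\leqslant6z\right\}.$$

Each term is positive because $6z\leqslant z^2/2$, and the de Moivre–Laplace local limit theorem gives $c>0$. Summing (8) over $k\geqslant z^2/2$, we obtain $\mathbb EZ\geqslant c/4$.

The same decomposition applies to $D_l$, for $l>k$, conditionally on the tosses that determine $D_k$. It bounds the conditional probability of $\{D_l\in\mathcal I\}$ by $1/(z\sqrt{l-k})$. These bounds add up to at most $2$. Conditioning on the first visit to $\mathcal I$ gives $\mathbb EZ\leqslant3\,\mathbb P(Z>0)$. We may take $c_1=c/24$. □

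We now fix the constants of the construction, all of them absolute. By the central limit theorem,

$$c_2=\inf_{n\geqslant1}\mathbb P(\beta_{n^2}\leqslant-n)>0.$$

Set $c_0=c_1c_2/16$ and $B=2^{11}$. Choose an integer $\nu\geqslant1$ with $(1-c_0)^\nu\leqslant\frac14$, and a power of two $\lambda$ with $\lambda^2\geqslant8\nu B^2$. Finally, define the powers of two

$$\Lambda=B\lambda^\nu,\qquad g=8\Lambda,\qquad q=(4\Lambda)^{g^2+4},\qquad\Gamma=q^2/\Lambda. \tag{9}$$

For a power of two $W\geqslant1$, a *$W$-catcher* is a word $G$ whose letters are powers of two, which catches $W$ with probability $c_0$, and which satisfies

$$|G|_1\leqslant\Gamma W,\qquad|G|_2\leqslant BW.$$

**Lemma 5.2.** *Suppose that a $\lambda^iW$-catcher exists for each $0\leqslant i<\nu$. Their concatenation $H_W$, in increasing order of $i$, catches $W$ with probability $\frac12$ and satisfies*

$$|H_W|_1\leqslant q^2W,\qquad|H_W|_2\leqslant\Lambda W.$$

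*Proof.* The size bounds follow from $\sum_{i<\nu}\lambda^i\leqslant\lambda^\nu$ and (9). Start from $|x|<W$, and let $D_i$ be the counter on reaching the factor of index $i$. Cancel this factor if $D_i=0$, use its catching play if $0<|D_i|<\lambda^iW$, and toss it freely otherwise.

For $i\geqslant1$, Proposition 3.2 i) gives $\mathbb ED_i^2\leqslant2B^2\lambda^{2i-2}W^2$. Hence

$$\mathbb P(|D_i|\geqslant\lambda^iW)\leqslant\frac{2B^2}{\lambda^2}\leqslant\frac1{4\nu}.$$

The outcome is nonzero only if one of these events occurs or $\nu$ successive catching plays fail. This has probability at most $\frac14+(1-c_0)^\nu\leqslant\frac12$. □

Lemmas 5.1 and 5.2 each lose a constant factor, so they cannot simply be iterated over the scales. The next proof recovers the loss. By shifting one row against the other, it makes a single periodic word serve $g$ different intervals of starting values.

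**Proposition 5.1.** *For every power of two $W\geqslant1$, there exists a $W$-catcher $G_W$.*

*Proof.* We proceed by induction on $W$.

*Case $W<gq^2$.* Apply Lemma 5.1 with $d=1$, $V=H=\emptyset$ and $16\sqrt W\leqslant z<32\sqrt W$. The word $G_W=(1,2,4,\dots,z)^{z^2}$ catches $W$ with probability $c_1\geqslant c_0$. It satisfies $|G_W|_2\leqslant2z^2\leqslant BW$ and

$$|G_W|_1\leqslant2z^3\leqslant2^{16}\sqrt g\,q\,W\leqslant\Gamma W.$$

*Case $W\geqslant gq^2$.* Define the powers of two

$$p=\frac Wg,\qquad d=\frac p{q^2},\qquad t=2gqd,\qquad W_i=(4\Lambda)^{i+1}t\quad(0\leqslant i\leqslant g^2).$$

By (9), we have $t\leqslant p$ and $\Lambda d\leqslant\Lambda W_{g^2}=p/(4\Lambda)<W$. The induction hypothesis and Lemma 5.2 therefore provide $H_d$ and all the $H_{W_i}$. Let

$$Q=(d,2d,4d,\dots,qd)\,(1)^f\,H_d,$$

where $f\geqslant0$ is chosen so that $|Q|_1=2p$. This is possible because $|H_d|_1\leqslant p$ and $2qd\leqslant p$. Then

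$$|Q|_2^2\leqslant\tfrac43q^2d^2+2q^2d+\Lambda^2d^2\leqslant5q^2d^2.$$

We set

$$G_W=Q^{q^2+g}\,E,\qquad E=H_{W_0}\,(p)\,H_{W_1}\,(p)\cdots(p)\,H_{W_{g^2}}.$$

This word has the required size:

$$|G_W|_1\leqslant2p(q^2+g)+g^2p+2q^2W_{g^2}\leqslant6q^2p=\tfrac34\Gamma W,$$

$$|G_W|_2^2\leqslant10p^2+g^2p^2+2\Lambda^2W_{g^2}^2\leqslant2W^2.$$

It remains to describe a play from $x$, where $|x|<W$. Exchanging the rows if necessary, we suppose $x\geqslant0$, and we set $m=\lfloor x/p\rfloor<g$. Tossing $Q^m$ in a single row moves the counter by an amount with mean $mp$ and variance at most $\frac54gq^2d^2$. By Chebyshev's inequality, this amount is within $t$ of $mp$ with probability at least $\frac12$. The play has four stages, and each probability below is conditional on the success of the earlier ones.

i) Toss $Q^m$ in the right row only. With probability at least $\frac12$, the counter is then smaller than $p+t\leqslant2q^2d$ in absolute value.

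ii) Both rows still begin with $Q^{q^2}$. Run the play of Lemma 5.1, with $z=q$, on this prefix. With probability at least $c_1$, the counter becomes $0$. The left row is now $Q^gE$ and the right row is $Q^{g-m}E$.

iii) Cancel $Q^{g-m}$, and toss the remaining $Q^m$ in the left row. Both rows now equal $E$. With probability at least $\frac12$, the counter is $mp+y$ with $|y|\leqslant t$.

iv) Toss $E$ freely. On reaching $H_{W_i}$, the counter would be

$$(m+\beta_i)\,p+y+Y_i,$$

where $\beta_i$ comes from the separating letters $p$, and $Y_i$ from $H_{W_0},\dots,H_{W_{i-1}}$. The sequences $(\beta_i)$ and $(Y_i)$ are independent. The variable $Y_i$ is centered, with

$$\operatorname{Var}Y_i\leqslant\tfrac12\Lambda^2\sum_{l<i}W_l^2\leqslant W_i^2/16.$$

Since $\beta$ moves by at most $1$ at each step and $m<g$, it visits $-m$ at some index $i\leqslant g^2$ with probability at least $c_2$. Stop the free tosses at the first such index. As $t\leqslant W_i/2$, the counter $y+Y_i$ is then smaller than $W_i$ in absolute value with conditional probability at least $\frac12$. In that case the catching play of $H_{W_i}$ succeeds with probability at least $\frac12$.

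The whole play succeeds with probability at least $\frac12\cdot c_1\cdot\frac12\cdot\frac{c_2}4=c_0$. □

### 5.2. The optimal averaging sequences

A catcher succeeds only with a fixed probability. Repeating it at a single scale turns it into a sieve.

**Lemma 5.3.** *There is an absolute constant $\gamma$ such that, for every power of two $W\geqslant1$ and every $n\geqslant1$, the word $Z_W^n$, where $Z_W=(W)^\Gamma G_W$, is a $(\gamma W,\ W\sqrt n/7)$-sieve.*

*Proof.* We play each copy of $Z_W$ as follows. If the counter is $0$, cancel the copy. Otherwise toss the $\Gamma$ letters $W$ freely. Then use the catching play of $G_W$ if the counter is smaller than $W$ in absolute value, and toss $G_W$ freely if it is not.

Let $D_0=x,D_1,\dots,D_{2n}$ be the values of the counter after each of these half-copies. By Proposition 3.2 i), they form a martingale with increments bounded by $a=\Gamma W$.

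Call an even index $2i$ *near* if $0<|D_{2i}|\leqslant a$. If $2i<2n$ is near, at least one outcome of the next $2\Gamma$ coins gives $|D_{2i+1}|<W$. Thus $D_{2i+2}=0$ with conditional probability at least $\delta=4^{-\Gamma}c_0$. The counter then stays at $0$, so the expected number of near indices is at most $1+1/\delta$.

The quantity

$$|D_{l+1}|-|D_l|-\operatorname{sgn}(D_l)(D_{l+1}-D_l)$$

lies in $[0,2a]$. It vanishes unless $D_lD_{l+1}<0$ or $D_l=0\neq D_{l+1}$. In both cases, one of $l$ and $l+1$ is near. Summing over $l$ and taking expectations, we obtain

$$\mathbb E|D_{2n}|\leqslant|x|+4a(1+1/\delta)=|x|+\gamma W,$$

with $\gamma=4\Gamma(1+1/\delta)$. Denote this bound by $\mu$.

To estimate $\mathbb P(D_{2n}\neq0)$, let $h=a\sqrt n$. We may suppose $|x|<h$, since the claimed bound exceeds $1$ otherwise. Let $\tau$ be the first $i$ such that $D_{2i}=0$, $|D_{2i}|\geqslant h$ or $i=n$. Then $|D_{2\tau}|\leqslant3h$, and $\mathbb E|D_{2\tau}|\leqslant\mu$ because $(|D_l|)$ is a submartingale. Each copy played before $\tau$ has conditional variance at least $\Gamma W^2/2=a^2/(2\Gamma)$. By optional stopping,

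$$\frac{a^2}{2\Gamma}\,\mathbb E\tau\leqslant\mathbb ED_{2\tau}^2\leqslant3h\mu.$$

Consequently,

$$\mathbb P(D_{2n}\neq0)\leqslant\mathbb P(\tau=n)+\mathbb P(|D_{2\tau}|\geqslant h)\leqslant\frac{(6\Gamma+1)\mu}{h}\leqslant\frac{7\mu}{W\sqrt n}.\qquad\square$$

**Theorem 5.1.** *There is an absolute constant $K$ with the following property. For all integers $1\leqslant L\leqslant N$, there is an averaging sequence $w=w(N,L)$ such that*

i) *$|w|_1\leqslant N$, the first letter is $1$, and all letters are powers of two not exceeding $L$;*

ii) *for every convex subset $\Omega$ of a normed space, every nonexpansive $T:\Omega\to\Omega$ and every $s^0\in\Omega$, the point $s=\mathcal R_ws^0$ satisfies*

$$\|s-Ts\|\leqslant\frac{K}{\sqrt{NL}}\,\min\left\{\operatorname{diam}\Omega,\ 2\operatorname{dist}(s^0,\operatorname{fix}T)\right\}.$$

*Proof.* If $L<600\Gamma$, take $w=r_0^N$. Lemma 4.1 and Proposition 3.3 bound the residual by $15\Delta/\sqrt N$, which is sufficient.

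Otherwise, let $J\geqslant0$ be the largest integer with $600\Gamma\,2^J\leqslant L$, let $n=\lfloor N/L\rfloor$, and take

$$w=Z_1^{n_0}Z_2^{n_1}Z_4^{n_2}\cdots Z_{2^J}^{n_J},\qquad n_j=n\,(J-j+1)^4.$$

Every letter is at most $B2^J\leqslant L$. Since $|Z_W|_1\leqslant2\Gamma W$, we also have $|w|_1\leqslant600\Gamma\,2^Jn\leqslant N$. This proves i).

Lemma 5.3 gives $b_j=\gamma2^j$ and $h_j=2^j\sqrt n\,(J-j+1)^2/7$. Thus $b_{j+1}/h_j\leqslant14\gamma(J-j+1)^{-2}$, and Proposition 3.3 yields

$$\|s-Ts\|\leqslant\frac{7(1+\gamma)e^{14\gamma}}{2^J\sqrt n}\,\Delta.$$

Since $2^J>L/(1200\Gamma)$ and $n\geqslant N/(2L)$, this proves ii). □

Together with Proposition 2.1, this shows that the best worst-case residual has order exactly $\Delta/\sqrt{NL}$. In particular, runs of unaveraged steps of length comparable to $N$ are both necessary and sufficient for the order $1/N$.

**Remark 5.1.** The norm was used only in Proposition 3.1 and in the bound by $\Delta$. Both remain valid in a metric space $(\Omega,\mathrm d)$ when averages are replaced by a map $\mathrm m:\Omega\times\Omega\to\Omega$ such that

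$$\mathrm m(s,s)=s,\qquad \mathrm d\big(\mathrm m(s,t),\mathrm m(s',t')\big)\leqslant\tfrac12\mathrm d(s,s')+\tfrac12\mathrm d(t,t').$$

Theorems 4.1 and 5.1 therefore hold, with the same sequences and constants, for geodesic midpoints in Busemann spaces, and in particular in Hadamard spaces.

### 5.3. Unknown horizon and linear convergence

The number of evaluations need not be fixed in advance.

**Corollary 5.1.** *Suppose that $T$ has a fixed point, and apply successively the operators $\mathcal R_{w(2^i,2^i)}$, $i=0,1,2,\dots$ For every $N\geqslant1$, the output $s$ of the last operator completed within $N$ evaluations satisfies*

$$\|s-Ts\|\leqslant\frac{8K\operatorname{dist}(s^0,\operatorname{fix}T)}{N}.$$

*Proof.* The operators of index $0,\dots,i$ use at most $2^{i+1}-1$ evaluations, so the last completed one has $2^i>N/4$. The distance to $\operatorname{fix}T$ never increases from one operator to the next. Apply Theorem 5.1 to the last one. □

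Our last result concerns the periodic scheme of [12].

**Corollary 5.2.** *Let $\bar s\in\operatorname{fix}T$, and suppose that*

$$\operatorname{dist}(s,\operatorname{fix}T)\leqslant\kappa\|s-Ts\|\qquad\text{for all }s\in\Omega\text{ with }\|s-\bar s\|\leqslant\|s^0-\bar s\|. \tag{10}$$

*Given an integer $L\geqslant1$, let $N=\max\{L,\lceil16K^2\kappa^2/L\rceil\}$ and $w=w(N,L)$. Then*

$$\operatorname{dist}(\mathcal R_w^ks^0,\operatorname{fix}T)\leqslant2^{-k}\operatorname{dist}(s^0,\operatorname{fix}T)\qquad\text{for all }k\geqslant0.$$

*Proof.* The iterates remain in the set where (10) holds. By Theorem 5.1 and (10), each application of $\mathcal R_w$ multiplies the distance by at most $2K\kappa/\sqrt{NL}\leqslant\frac12$. □

Halving the error thus takes $O(L+\kappa^2/L)$ evaluations. For $\kappa\geqslant1$ and $L=\lceil\kappa\rceil$, this is $O(\kappa)$, against $O(\kappa^2)$ for the classical method. The term $\kappa^2/L$ cannot be avoided. Indeed, a rotation of angle $\theta\in(0,\pi]$ has $\kappa=1/(2\sin(\theta/2))$, and (4) shows that halving requires $N\geqslant4/(L\theta^2)$.

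When $F$ and $C$ are polyhedral and $T$ has a fixed point, $T$ is piecewise affine, and (10) holds for some $\kappa$ on every bounded set by Robinson's theorem [17]. Corollary 5.2 then applies from the first iteration, with no differentiability assumption at the solution.

## 6. Conclusion

Averaging sequences can be chosen once and for all, without knowing the angles of the spiral, the operator or even the norm. Allowing up to $L$ applications between two averages improves the worst-case residual after $N\geqslant L$ evaluations by a factor of order $\sqrt L$. The gain visible on a planar rotation is therefore available, up to an absolute constant, for every nonexpansive map with a fixed point.

These results concern orders of convergence. The constant of Theorem 5.1 is far too large for computation, and even that of Theorem 4.1 is much worse than the constants known for Halpern's method. Proposition 3.2 gives a computable guarantee for any given sequence, so it can be used to search for good short ones. The best constant in (3) remains open, as does the question of whether the ruler sequences themselves achieve the order $1/N$.
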